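# SUBLATTICES OF THE PRINCIPAL SEMILATTICE AND HITCHCOCK-TYPE INDEPENDENT FLOWS

Claude

*Autonomous unpublished manuscript*

S. Iwata proved that the principal semilattice of a network of Hitchcock-type independent flows is the union of the principal partitions produced by the minimal reductions of the demand. This paper determines, for every such network, which sublattices lie in the principal partition of a *single* minimal reduction. If the demand is given by a vector or by a modular matroid, they are exactly the sublattices contained in the principal semilattice on which the dual supply function is modular. No other matroid has this property for all networks, and for graphic matroids it is NP-complete to decide whether one reduction attains the principal structure. The characterizations extend to finite distributive sublattices of more general lattices. In that form they describe the finest decompositions obtainable by selecting design variables in a layered mixed matrix of full row rank.

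Mathematics Subject Classification: 05 B 35, 90 C 27

## 1. Introduction

The minimizers of a submodular set function form a distributive lattice, and this lattice divides the ground set into partially ordered blocks. Decompositions of this kind are called *principal partitions* [6, 7]. They include the Dulmage–Mendelsohn decomposition of a bipartite graph and the combinatorial canonical form of a layered mixed (LM-) matrix [15], both of which are used to solve large systems of equations block by block.

In an underdetermined system some variables must be fixed first, and the decomposition depends on the choice. The *principal structure* of Fujishige [5], extended to general lattices by Tomizawa–Fujishige [16], limits what any choice can achieve. Following work of McCormick [13] on bipartite graphs, Murota [14] and Iwata–Murota [11, 12] identified it, for LM-matrices and independent matchings, with the common refinement of the decompositions given by all choices.

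Iwata [10] treated the more general *Hitchcock-type independent flows*. There a choice is a minimal reduction $y\in\mathscr B'$ of the demand that makes the network feasible. It has a principal partition $\mathscr L(y)$, and Theorem 4.6 of [10] states that
$$\mathscr K(f)=\bigcup_{y\in\mathscr B'}\mathscr L(y),\tag{1}$$
where $\mathscr K(f)$ is the *principal semilattice*, which generates the principal structure.

In (1) each member of $\mathscr K(f)$ may require its own reduction, although only one reduction can be carried out. Thus (1) does not say which decompositions can be had, nor when the principal structure itself is among them. Later work has dealt with the representation of the decomposition of a fixed system [9], and with making a decomposition trivial by adding edges [1]. We know of no earlier answer to the two questions above, even for bipartite matchings.

The aim of this paper is to answer them. Call a family *attainable* if it is contained in one lattice $\mathscr L(y)$. Theorem 4.2 gives a necessary and sufficient condition for attainability in every network, and (1) is its special case for a single set. Theorem 4.3 simplifies the condition when the demand is given by a vector or a modular matroid. If in addition the supply is a vector, the conclusion is that

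> *the maximal lattices among the $\mathscr L(y)$ are exactly the maximal sublattices contained in $\mathscr K(f)$.*

For these networks, one reduction attains the principal structure iff $\mathscr K(f)$ is closed under union, and a finest principal partition can be found in polynomial time. The displayed statement fails in some network for every nonmodular matroid, and attainability of the principal structure is NP-complete for graphic matroids.

The proof of (1) in [10] converts an augmentation of the supply into a reduction of the demand. That route can reach only sublattices on which $f$ is modular, and these may all be chains even when a whole Boolean lattice is attainable. We construct the reduction directly, with one application of Frank's separation theorem [4] for each block. The construction works for finite distributive sublattices of any bounded lattice whose supply function takes finitely many values. Hence it also applies to the design-variable selections of [12].

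Section 2 collects the background on lattices and polymatroids. Section 3 treats a single superbase, which corresponds to an augmentation of the supply. Section 4 contains the main results, and the Appendix proves the statements on complexity.

## 2. Preliminaries on Lattices and Polymatroids

The material in this section is standard; see Birkhoff [2] and Fujishige [6].

### 2.1. Distributive Lattices and Decompositions

A real function $f$ on a lattice is *submodular* if $f(X)+f(X')\ge f(X\vee X')+f(X\wedge X')$ for all $X,X'$. It is *supermodular* if $-f$ is submodular, and *modular* if it is both. A set function is *additive* if it has the form $x(X)=\sum_{i\in X}x(i)$ for a vector $x$.

Let $\mathscr L$ be a finite distributive lattice. Let $M_1,\dots,M_r$ be its meet-irreducible elements, and let $M_k^+$ be the unique element covering $M_k$. Write $k\preceq l$ if $M_k\le M_l$, and choose the numbering so that $k\preceq l$ implies $k\le l$. The largest size of an antichain of $\preceq$ is the *breadth* of $\mathscr L$. By Birkhoff's theorem,
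$$I(X)=\{k\mid X\not\le M_k\}$$
defines an isomorphism of $\mathscr L$ onto the lattice of ideals of $\preceq$. We have $I(M_k)=\{l\mid k\not\preceq l\}$ and $I(M_k^+)=I(M_k)\cup\{k\}$. Define a maximal chain $X_0<\dots<X_r$ by $I(X_k)=\{1,\dots,k\}$. Then
$$X_k\wedge M_k=X_{k-1},\qquad X_k\vee M_k=M_k^+,\qquad M_k^+\le M_k\vee M_l\quad\text{if } l\not\preceq k.\tag{2}$$
More generally, $I(X')=I(X)\cup\{k\}$ with $k\notin I(X)$ implies $X'\wedge M_k=X$ and $X'\vee M_k=M_k^+$. Therefore every modular function $m$ on $\mathscr L$ satisfies
$$m(X)=m(X_0)+\sum_{k\in I(X)}\bigl(m(M_k^+)-m(M_k)\bigr).\tag{3}$$

By a *decomposition* in a lattice $\mathscr D$ with greatest element $\mathbf 1$ we mean a finite distributive sublattice that contains $\mathbf 1$. For a lattice of sets, its *blocks* are $X_0$ and the sets $M_k^+-M_k$, the latter ordered by $\preceq$. A larger sublattice is a *finer* decomposition.

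### 2.2. Polymatroids

A *polymatroid* on a finite set $T$ is given by a nondecreasing submodular function $\tau:2^T\to\mathbb R$ with $\tau(\emptyset)=0$. We write
$$\tau(Y|W)=\tau(Y\cup W)-\tau(W).$$
This quantity is nonincreasing in $W$. A *base* is a vector $b$ with $b(T)=\tau(T)$ and $b(Y)\le\tau(Y)$ for all $Y$. Bases are nonnegative, and they form a polytope whose vertices are integral if $\tau$ is integer-valued.

A set $Y$ is *$b$-tight* if $b(Y)=\tau(Y)$. The $b$-tight sets are closed under union and intersection. We call a family of sets *compatible* if all its members are tight for one base. By the greedy algorithm, every chain is compatible.

**Lemma 2.1.** (a) *A sublattice of $2^T$ is compatible iff $\tau$ is modular on it.*

(b) *Let $W$ and $C$ be disjoint sets such that $W$ and $W\cup C$ are $b$-tight. Let $v\in\mathbb R^C$ satisfy $v(Y)\le\tau(Y|W)$ for all $Y\subseteq C$. Then there is a base $b'$ with $b'\ge v$ on $C$ and $b'=b$ outside $C$. Every $b$-tight set that contains $C$ or is disjoint from $C$ is $b'$-tight.*

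**Proof.** (a) Necessity is clear. For sufficiency, take a base $b$ tight on the chain $X_0,\dots,X_r$ of the sublattice. By (2) and (3), the modular function $\tau-b$ vanishes on the whole sublattice.

(b) Increase $v$ to a base of the polymatroid $\tau(\cdot|W)$ on $C$, and let $b'$ equal this base on $C$ and $b$ elsewhere. Then $b'(C)=b(C)$, and for every $Y\subseteq T$,
$$b'(Y)\le\tau(Y\cap W)+\tau(Y\cap C\,|\,W)+\tau(Y\,|\,W\cup C)\le\tau(Y).\qquad∎$$

Frank's discrete separation theorem [4] says the following. If $q$ is supermodular and $\kappa$ is submodular on $2^C$, with $q\le\kappa$ and $q(\emptyset)=\kappa(\emptyset)=0$, then some additive function lies between them. We use it in this form.

**Lemma 2.2.** *Let $\kappa$ be a polymatroid on $C$, and let $q\le\kappa$ be a nondecreasing supermodular function with $q(C)\ge0$. Then there is a vector $v\ge0$ such that $v(C)=q(C)$ and $q(Y)\le v(Y)\le\kappa(Y)$ for all $Y\subseteq C$.*

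**Proof.** The truncation $\kappa'=\min\{\kappa,q(C)\}$ is a polymatroid with $q\le\kappa'$. Raising $q(\emptyset)$ to $0$ preserves supermodularity, so some additive $u$ satisfies $q\le u\le\kappa'$. Since $\kappa'$ is nondecreasing, the positive part $v$ of $u$ satisfies the same inequalities. ∎

A *flat* is a set $F$ with $\tau(\{t\}|F)>0$ for all $t\notin F$. Intersections of flats are flats. The least flat containing $Y$ is denoted by $\operatorname{cl}Y$, and it satisfies $\tau(\operatorname{cl}Y\cup W)=\tau(Y\cup W)$ for all $W$. We call $\tau$ *flat-modular* if
$$\tau(F)+\tau(F')=\tau(F\cup F')+\tau(F\cap F')\quad\text{for all flats }F,F'.$$
We call $\tau$ *projective* if it is flat-modular and any two flats $F\subseteq F'$ have a *complement*, that is, a flat $W$ with $W\cap F'=F$ and $\tau(W\cup F')=\tau(T)$.

Additive polymatroids are projective, with $W=F\cup(T-F')$. In a matroid, complements always exist by extension of bases. Hence a matroid rank function is projective iff it is flat-modular, and this is the usual definition of a *modular matroid*. Free matroids and finite projective geometries are examples. Positive multiples and direct sums of projective polymatroids are projective.

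### 2.3. Principal Semilattice

The *principal semilattice* of a submodular function $f$ on a lattice $\mathscr D$ is
$$\mathscr K(f)=\{X\in\mathscr D\mid f(X)\le f(Z)\text{ for all }Z\ge X\}.$$
For $X\in\mathscr K(f)$ and any $Z$, submodularity gives $f(Z\wedge X)\le f(Z)$. Applying this twice shows that $\mathscr K(f)$ is closed under meets. We identify the *principal structure* with the sublattice generated by $\mathscr K(f)$.

When $\mathscr D=2^S$, let $D(f;X)$ be the least member of $\mathscr K(f)$ containing $X$. It is the least minimizer of $f$ among the supersets of $X$. The principal structure is generated by $D(f;\emptyset)$ and the sets $D(f;\{s\})$, $s\in S$.

## 3. Principal Partition of a Single Superbase

Let $(\mathscr D,f)$ be a submodular system on a finite set $E$. That is, $\mathscr D$ is a sublattice of $2^E$ containing $\emptyset$ and $E$, and $f$ is submodular with $f(\emptyset)=0$. A *superbase* is a vector $x$ with $x(E-X)\ge f(E)-f(X)$ for all $X\in\mathscr D$. Its principal partition $\mathscr D(x)$ consists of the sets $X$ for which equality holds.

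Put $\alpha=\min f$. As noted in [10, §3], the set $\widehat{\mathscr B}$ of minimal nonnegative superbases is the base polytope of the polymatroid
$$\widehat f(X)=\min\{f(Z)\mid X\subseteq Z\in\mathscr D\}-\alpha.$$
In particular, a nonnegative superbase is minimal iff $x(E)=f(E)-\alpha$.

Let $x\in\widehat{\mathscr B}$ and $X\in\mathscr D$. Then $X\in\mathscr D(x)$ means $x(X)=f(X)-\alpha$, whereas
$$x(X)\le\widehat f(X)\le f(X)-\alpha$$
always holds. Thus $X\in\mathscr D(x)$ iff $X$ belongs to $\mathscr K(f)$ and is $x$-tight for $\widehat f$. Lemma 2.1(a) now gives the following supplement to Theorem 3.3 of [10].

**Theorem 3.1.** *A sublattice $\mathscr L$ of $\mathscr D$ is contained in $\mathscr D(x)$ for some $x\in\widehat{\mathscr B}$ iff $\mathscr L\subseteq\mathscr K(f)$ and $f$ is modular on $\mathscr L$.* ∎

This theorem uses only the known facial structure of base polytopes. We record it for comparison with the next section.

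**Example 3.2.** Let $|E|=n$, and let $f(X)$ be the number of two-element subsets of $E$ that meet $X$. Since $f$ is nondecreasing, $\mathscr K(f)=2^E$. On the other hand,
$$f(X)+f(X')-f(X\cup X')-f(X\cap X')=|X-X'|\cdot|X'-X|.$$
Hence $\mathscr D(x)$ is a chain for every $x\in\widehat{\mathscr B}$, and at least $\binom n{\lfloor n/2\rfloor}$ of these chains are needed to cover $\mathscr K(f)$. ∎

## 4. Hitchcock-type Independent Flows

### 4.1. Definitions

A *Hitchcock-type network* [10] consists of a bipartite graph with vertex classes $S$ and $T$, a polymatroid $\rho$ on $S$ (the supply), and a nonnegative supermodular function $\sigma$ on $2^T$ with $\sigma(\emptyset)=0$ (the demand). A nonnegative flow on the edges is *feasible* if at most $\rho(U)$ leaves each $U\subseteq S$ and at least $\sigma(Y)$ enters each $Y\subseteq T$. Let $\Gamma(X)$ be the set of neighbors of $X\subseteq S$, and introduce the dual functions
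$$p(X)=\rho(S)-\rho(S-X),\qquad \tau(Y)=\sigma(T)-\sigma(T-Y).$$
With $\mathscr D=2^S$, these data have the following properties.

**(N1)** $\mathscr D$ is a lattice with least element $\mathbf 0$ and greatest element $\mathbf 1$. The function $p$ on $\mathscr D$ is nondecreasing and supermodular, takes finitely many values, and has $p(\mathbf 0)=0$.

**(N2)** $\Gamma:\mathscr D\to2^T$ satisfies $\Gamma(\mathbf 0)=\emptyset$ and $\Gamma(X\vee X')=\Gamma(X)\cup\Gamma(X')$.

**(N3)** $\tau$ is a polymatroid on the finite set $T$.

We call any quadruple $(\mathscr D,p,\Gamma,\tau)$ with these properties a *network*. The set
$$\mathscr U=\{(X,Y)\mid X\in\mathscr D,\ \Gamma(X)\subseteq Y\subseteq T\}$$
is a sublattice of $\mathscr D\times2^T$. We define submodular functions on $\mathscr D$ and $\mathscr U$ by
$$f(X)=\tau(\Gamma(X))-p(X),\qquad h_y(X,Y)=\tau(Y)-y(Y)-p(X),$$
where $y\in\mathbb R^T$, and we put $\alpha=\min f=\min h_0$.

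In a Hitchcock-type network, reducing the demand by $y\ge0$ means replacing $\sigma$ by
$$\sigma_{\langle y\rangle}(Y)=\max\{\sigma(Z)-y(Z)\mid Z\subseteq Y\}.$$
The vertex covers of the graph are the pairs $(S-X,W)$ with $(X,W)\in\mathscr U$. After the reduction, such a cover has rank
$$\rho(S-X)-\sigma_{\langle y\rangle}(T-W)=\min_{Y\supseteq W}h_y(X,Y)-h_y(S,T).$$
A feasible flow exists iff all these ranks are nonnegative [10, Lemma 4.1], and the principal partition is given by the covers of minimum rank. The following definitions for a general network therefore agree with those of [10].

Let $\mathscr B'$ be the set of minimal vectors $y\ge0$ such that $(\mathbf 1,T)$ minimizes $h_y$. For $y\in\mathscr B'$, call the minimizers of $h_y$ *tight pairs*, and put
$$\mathscr L(y)=\{X\mid (X,Y)\text{ is a tight pair for some }Y\}.$$
The tight pairs form a sublattice of $\mathscr U$, so $\mathscr L(y)$ is a sublattice of $\mathscr D$ containing $\mathbf 1$.

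**Lemma 4.1.** *A vector $y\ge0$ belongs to $\mathscr B'$ iff $\min h_y=h_y(\mathbf 1,T)=\alpha$. The set $\mathscr B'$ is a polytope, whose vertices are integral if $p$ and $\tau$ are integer-valued. For each $y\in\mathscr B'$ there is a vertex $y'$ with $\mathscr L(y)\subseteq\mathscr L(y')$.*

**Proof.** The function $e(Y)=\min\{h_0(X,Y)\mid \Gamma(X)\subseteq Y\}$ is submodular on $2^T$. It has minimum $\alpha$, and $e(T)=h_0(\mathbf 1,T)$. The pair $(\mathbf 1,T)$ minimizes $h_y$ iff $y$ is a superbase of $e-e(\emptyset)$. The first two assertions thus follow from the description of minimal nonnegative superbases in Section 3.

The inequalities $h_y(X,Y)\ge\alpha$ are linear in $y$ and valid on $\mathscr B'$. Those that hold with equality at $y$ also do so at every vertex of the smallest face containing $y$. ∎

A family $\mathscr F\subseteq\mathscr D$ is *attainable* if $\mathscr F\subseteq\mathscr L(y)$ for some $y\in\mathscr B'$. By Lemma 4.1, this $y$ may be taken integral when the data are integral.

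If $\mathscr D=2^S$, or if $p$ is strictly increasing, every $\mathscr L(y)$ is a decomposition, so it is enough to characterize the attainable decompositions. To see this in the second case, suppose that $(X,Y)$ and $(X',Y)$ are tight. Then so is $(X\vee X',Y)$, whence $p(X)=p(X\vee X')=p(X')$ and $X=X'$. The lattice of tight pairs thus embeds in $2^T$, and its homomorphic image $\mathscr L(y)$ is finite and distributive.

Suppose finally that $\tau$ is a matroid rank function. If $X^*$ minimizes $f$ and $y\in\mathscr B'$, then $h_y(X^*,Y\cup\Gamma(X^*))\ge\alpha$ gives $y(Y)\le\tau(Y)$. Hence the integral points of $\mathscr B'$ are characteristic vectors $\chi_K$ of independent sets. For any independent $K$, adding elements of $K$ to $Y$ does not increase $h_{\chi_K}(X,Y)$, and so
$$\min_{Y\supseteq\Gamma(X)}h_{\chi_K}(X,Y)=\tau(\Gamma(X)|K)-p(X).\tag{4}$$
In other words, the reduction contracts $K$.

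### 4.2. Results

The first theorem holds in every network. We use the notation of §2.1 for the decomposition $\mathscr L$.

**Theorem 4.2.** *A decomposition $\mathscr L$ is attainable iff $p$ is modular on $\mathscr L$ and there is a family $W_1,\dots,W_r\subseteq T$, compatible with respect to $\tau$, such that $\Gamma(M_k)\subseteq W_k$ and*
$$\tau(\Gamma(Z)\,|\,W_k)\ge p(Z)-p(M_k)\qquad(Z\in\mathscr D,\ M_k\le Z\le M_k^+)\tag{5}$$
*for $k=1,\dots,r$.*

Condition (5) is a Hall–Rado condition for the $k$th block. The sets $W_k$ interact only through their compatibility.

Call a decomposition $\mathscr L$ *admissible* if $\mathscr L\subseteq\mathscr K(f)$ and $p$ is modular on $\mathscr L$. The second requirement holds automatically if the supply is additive. The next theorem tells when the sets $W_k$ can be eliminated from the criterion.

**Theorem 4.3.** *In every network, an attainable decomposition is admissible. An admissible decomposition $\mathscr L$ is attainable in each of the following cases:*

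(a) *$\mathscr L$ is a chain;*

(b) *$\mathscr L$ has breadth at most two and $\tau$ is flat-modular;*

(c) *$\tau$ is projective.*

*If a polymatroid $\tau$ is not flat-modular, then some Hitchcock-type network with this $\tau$, with $|S|=3$ and with additive supply, has an admissible decomposition of breadth two that is not attainable.*

Both theorems are proved in §4.3. Case (a), applied to $\{X,\mathbf 1\}$, recovers (1) and extends it to all networks.

**Corollary 4.4.** *In every network, $\mathscr K(f)=\bigcup_{y\in\mathscr B'}\mathscr L(y)$, and each finite chain in $\mathscr K(f)$ lies in a single $\mathscr L(y)$.* ∎

Since a matroid is projective iff it is flat-modular, we also obtain a characterization of modular matroids.

**Corollary 4.5.** *A matroid with rank function $\tau$ is modular iff, in every Hitchcock-type network with this $\tau$, all admissible decompositions are attainable.* ∎

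The lattice generated by a family of sets consists of the intersections of unions of its members, and $\mathscr K(f)$ is closed under intersection. Case (c) therefore yields the statement announced in the Introduction.

**Corollary 4.6.** *Consider a Hitchcock-type network with additive supply and projective $\tau$.*

(a) *A family $\mathscr F\subseteq2^S$ is attainable iff the union of each nonempty subfamily belongs to $\mathscr K(f)$.*

(b) *The maximal members of $\{\mathscr L(y)\mid y\in\mathscr B'\}$ are exactly the sublattices of $2^S$ that are maximal subject to being contained in $\mathscr K(f)$.*

(c) *Some $\mathscr L(y)$ equals the principal structure iff $\mathscr K(f)$ is closed under union.* ∎

The last theorem, proved in the Appendix, concerns computation. Decompositions are represented by their ordered blocks.

**Theorem 4.7.** (a) *Let a Hitchcock-type network have integer-valued $\rho$ and $\sigma$ given by evaluation oracles, and suppose that $\tau$ is projective. In polynomial time one can decide whether a given decomposition, or the principal structure, is attainable. If it is, one can also find $y\in\mathscr B'$ such that $\mathscr L(y)$ contains it and is inclusionwise maximal.*

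(b) *If $\rho(X)=|X|$ and $\tau$ is the rank function of the cycle matroid of a given graph, it is NP-complete to decide whether the principal structure is attainable. This remains true when $\mathscr K(f)$ is closed under union.*

### 4.3. Proof

We start with necessity. For Hitchcock-type networks, the inclusion $\mathscr L(y)\subseteq\mathscr K(f)$ is due to Iwata [10, Lemma 4.9].

**Lemma 4.8.** *An attainable decomposition is admissible and satisfies the condition of Theorem 4.2.*

**Proof.** Let $\mathscr L\subseteq\mathscr L(y)$. The function $h_y$ is constant on the lattice of tight pairs. It is the sum of the submodular functions $\tau-y$ and $-p$, so each of them is modular on that lattice. Hence $p$ is modular on $\mathscr L$. By Lemma 2.1(a), the second components of the tight pairs are compatible.

Let $(X,W)$ be a tight pair and let $Z\ge X$. From $h_y(Z,W\cup\Gamma(Z))\ge h_y(X,W)$ and $y\ge0$ we get
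$$p(Z)-p(X)\le\tau(\Gamma(Z)|W)\le\tau(\Gamma(Z))-\tau(\Gamma(X)).$$
Thus $X\in\mathscr K(f)$. Choosing $W_k$ so that $(M_k,W_k)$ is tight gives (5). ∎

The converse is the main step.

**Lemma 4.9.** *A decomposition that satisfies the condition of Theorem 4.2 is attainable.*

**Proof.** Let $b$ be a base for which $W_1,\dots,W_r$ are tight. The index $l$ ranges over $1,\dots,r$, and an empty intersection means $T$.

*Step 1: disjoint parts of $T$ for the blocks.* Replace each $W_k$ by $\bigcap_{l\succeq k}W_l$. The new set is $b$-tight and contains $\Gamma(M_k)$. It satisfies (5), because it is a subset of the old one. We may therefore assume that $k\preceq l$ implies $W_k\subseteq W_l$. Put
$$C_0=\bigcap_lW_l,\qquad C_k=\Bigl(\bigcap_{l\not\preceq k}W_l\Bigr)-W_k\quad(k=1,\dots,r).$$
For $k\ge1$ we then have
$$C_k\subseteq W_l\ \text{ if } l\not\preceq k,\qquad C_k\cap W_l=\emptyset\ \text{ if } l\preceq k.\tag{6}$$
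It follows that $C_0,\dots,C_r$ are pairwise disjoint.

Set $W_0=\emptyset$, $M_0=\mathbf 0$ and $M_0^+=X_0$. For $k=0,\dots,r$, both $W_k$ and $W_k\cup C_k$ are $b$-tight, and
$$\Gamma(M_k^+)\subseteq W_k\cup C_k.\tag{7}$$
For $k=0$, the inclusion holds because $X_0\le M_l$ for all $l$. For $k\ge1$, it holds because (2) and (N2) give $\Gamma(M_k^+)\subseteq W_k\cup W_l$ whenever $l\not\preceq k$.

*Step 2: a vector on each part.* For $k=0,\dots,r$, let $\mathscr D_k=\{Z\in\mathscr D\mid M_k\le Z\le M_k^+\}$ and
$$\beta_k=\min\{\tau(\Gamma(Z)|W_k)-p(Z)\mid Z\in\mathscr D_k\}.$$
Then $\beta_0\ge\alpha$, and (5) gives $\beta_k=-p(M_k)$ for $k\ge1$. For $Y\subseteq C_k$ define
$$q_k(Y)=\beta_k+\max\{p(Z)\mid Z\in\mathscr D_k,\ \Gamma(Z)\subseteq W_k\cup Y\}.$$
The element $Z=M_k$ always qualifies. If $Z$ and $Z'$ qualify for $Y$ and $Y'$, then $Z\vee Z'$ and $Z\wedge Z'$ qualify for $Y\cup Y'$ and $Y\cap Y'$. Hence $q_k$ is supermodular, and it is clearly nondecreasing. The definition of $\beta_k$ gives $q_k(Y)\le\tau(Y|W_k)$. By (7) and the monotonicity of $p$, we have $q_k(C_k)=\beta_k+p(M_k^+)\ge0$.

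Lemma 2.2 provides a vector $v_k\ge0$ on $C_k$ such that $v_k(Y)\le\tau(Y|W_k)$ for all $Y\subseteq C_k$ and, in view of (7),
$$v_k(\Gamma(Z)\cap C_k)\ge\beta_k+p(Z)\quad(Z\in\mathscr D_k),\qquad v_k(C_k)=\beta_k+p(M_k^+).\tag{8}$$
Let $v\in\mathbb R^T$ equal $v_k$ on each $C_k$ and zero elsewhere.

*Step 3: the reduction.* Apply Lemma 2.1(b) to $(W_k,C_k,v_k)$ for $k=0,\dots,r$ in turn. Each $W_l$ contains $C_k$ or is disjoint from it. So all the $W_l$, together with their unions and intersections, remain tight throughout. We end with a base, again called $b$, such that $b\ge v$ and every $W_l$ is $b$-tight. Put $y=b-v\ge0$. Then
$$h_y(Z,Y)=\bigl(\tau(Y)-b(Y)\bigr)+v(Y)-p(Z).\tag{9}$$

*Step 4: a lower bound on $h_y$.* Given $Z\in\mathscr D$, put $Z_k=(Z\wedge X_k)\vee M_k$ for $k=0,\dots,r$. Then $Z_k\in\mathscr D_k$. Since $\Gamma(M_k)$ is disjoint from $C_k$, we have $\Gamma(Z_k)\cap C_k\subseteq\Gamma(Z)$. For $k\ge1$, supermodularity and (2) give
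$$\beta_k+p(Z_k)=p(Z_k)-p(M_k)\ge p(Z\wedge X_k)-p(Z\wedge X_{k-1}).$$
Summing the inequalities (8) for $Z_0,\dots,Z_r$, we obtain
$$v(\Gamma(Z))\ge\beta_0+p(Z\wedge X_0)+\sum_{k=1}^r\bigl(p(Z\wedge X_k)-p(Z\wedge X_{k-1})\bigr)=\beta_0+p(Z).$$
By (9), $h_y\ge\beta_0$ on $\mathscr U$.

*Step 5: equality on $\mathscr L$.* For $X\in\mathscr L$ put $Y_X=\bigcap_{l\notin I(X)}W_l$. This set is $b$-tight and contains $\Gamma(X)$ and $C_0$. Since $I(X)$ is an ideal, (6) shows that $Y_X$ contains $C_k$ for $k\in I(X)$ and is disjoint from the other $C_k$ with $k\ge1$. By (8), (3) and the modularity of $p$ on $\mathscr L$,
$$v(Y_X)=\beta_0+p(X_0)+\sum_{k\in I(X)}\bigl(p(M_k^+)-p(M_k)\bigr)=\beta_0+p(X).$$
Hence $h_y(X,Y_X)=\beta_0$ for every $X\in\mathscr L$. In particular, $h_y(\mathbf 1,T)=\beta_0=\min h_y$.

Since $y\ge0$, we have $\min h_y\le\alpha\le\beta_0$, so $\beta_0=\alpha$. Lemma 4.1 now gives $y\in\mathscr B'$, and $\mathscr L\subseteq\mathscr L(y)$. ∎

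This completes the proof of Theorem 4.2.

We turn to Theorem 4.3, and let $\mathscr L$ be admissible. Since $M_k\in\mathscr K(f)$, condition (5) holds both for $W_k=\Gamma(M_k)$ and for $W_k=\operatorname{cl}\Gamma(M_k)$. If $\mathscr L$ is a chain, these sets form a chain, which proves case (a). If $\mathscr L$ has breadth at most two, the flats $\operatorname{cl}\Gamma(M_k)$ are covered by two chains, by Dilworth's theorem [3]. Case (b) then follows from the next lemma, which uses the classical Schreier–Zassenhaus refinement.

**Lemma 4.10.** *If $\tau$ is flat-modular, the union of two chains of flats is compatible.*

**Proof.** Extend the chains to $\operatorname{cl}\emptyset=A_0\subseteq\dots\subseteq A_m=T$ and $B_1\subseteq\dots\subseteq B_n=T$. The sets $A_{i-1}\cup(A_i\cap B_j)$, together with $A_0$, form one chain that includes every $A_i$. Let $b$ be a base tight on this chain. Then
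$$b(B_j)=\sum_{i=1}^m\tau(A_i\cap B_j\,|\,A_{i-1})=\sum_{i=1}^m\bigl(\tau(A_i\cap B_j)-\tau(A_{i-1}\cap B_j)\bigr)=\tau(B_j).\qquad∎$$

Three flats need not be compatible even in a modular matroid, as three points on a line show. In case (c) we therefore pass to complements.

**Lemma 4.11.** *If $\tau$ is projective, every admissible decomposition satisfies the condition of Theorem 4.2.*

**Proof.** Let $W_k$ be a complement of the flats $\operatorname{cl}\Gamma(M_k)\subseteq\operatorname{cl}\Gamma(M_k^+)$. If $M_k\le Z\le M_k^+$, then $W_k\cap\operatorname{cl}\Gamma(Z)=\operatorname{cl}\Gamma(M_k)$. Flat-modularity and $M_k\in\mathscr K(f)$ give
$$\tau(\Gamma(Z)|W_k)=\tau(\Gamma(Z))-\tau(\Gamma(M_k))\ge p(Z)-p(M_k),$$
which is (5).

It remains to prove compatibility. Write $c(Y)=\tau(T)-\tau(Y)\ge0$. Any two flats satisfy
$$c(F\cap F')=c(F)+c(F')-c(F\cup F').\tag{10}$$
Put $R_k=\bigcap_{l>k}W_l$ for $k=0,\dots,r$. Since $X_k\le M_l$ for $l>k$, we have $\Gamma(X_k)\subseteq R_k$. For $k\ge1$, it follows from (2) that $R_k\cup W_k$ contains $\Gamma(M_k^+)\cup W_k$, so $c(R_k\cup W_k)=0$. Then (10) gives $c(R_{k-1})=c(R_k)+c(W_k)$, and therefore
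$$c(R_0)=\sum_{k=1}^rc(W_k).\tag{11}$$

Put $N_k=\bigcap_{l\ne k}W_l$. Repeated use of (10) gives $c(N_k)\le\sum_{l\ne k}c(W_l)$. Since $N_k\cap W_k=R_0$, equations (10) and (11) force $c(N_k\cup W_k)=0$.

Take a base $b$ tight on the chain $A_k=R_0\cup N_1\cup\dots\cup N_k$, $k=0,\dots,r$. Since $A_{k-1}\subseteq W_k$,
$$b(A_k-A_{k-1})=\tau(N_k|A_{k-1})\ge\tau(N_k|W_k)=c(W_k).$$
The set $W_k$ contains $R_0$ and all the sets $A_l-A_{l-1}$ with $l\ne k$, and these are pairwise disjoint. Hence, by (11),
$$b(W_k)\ge\tau(R_0)+\sum_{l\ne k}c(W_l)=\tau(W_k).$$
Every $W_k$ is thus $b$-tight. ∎

Only the last assertion of Theorem 4.3 remains. Let $F$ and $F'$ be flats with
$$\mu:=\tau(F)+\tau(F')-\tau(F\cup F')>\tau(F\cap F').$$
Take $S=\{s,s',s_0\}$, with respective neighborhoods $F$, $F'$, $T$ and nonnegative supplies
$$\tau(F)-\mu,\qquad\tau(F')-\mu,\qquad\tau(T)-\tau(F\cup F').$$
Then $f$ equals $\mu$ on $\{s\}$, $\{s'\}$, $\{s,s'\}$ and $S$, and it is at least $\mu$ on every set containing $s_0$. So $\alpha=0$, and $\{\emptyset,\{s\},\{s'\},\{s,s'\},S\}$ is an admissible decomposition of breadth two.

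Suppose that it lies in $\mathscr L(y)$. Lemma 4.1 gives $y(T)=\mu$. A tight pair $(\{s\},Y)$ satisfies $y(Y)=\mu+\tau(Y)-\tau(F)$. Since $F$ is a flat contained in $Y$, this forces $Y=F$ and $y(F)=\mu$. In the same way $y(F')=\mu$, and so $y(F\cap F')=\mu$. But then $h_y(\emptyset,F\cap F')<0=\alpha$, a contradiction. The proof of Theorem 4.3 is complete.

### 4.4. Discussion

Reductions of the demand can give much finer decompositions than augmentations of the supply. Give each vertex of $S$ a private neighbor, and give each pair of vertices one further common neighbor. Let all supplies and demands equal one. Then $f$ is the function of Example 3.2, so every $\mathscr D(x)$ is a chain. Removing the demand at the common neighbors gives $\mathscr L(y)=2^S$.

The next example shows that "two" in Theorem 4.3(b) cannot be raised, and hence that "projective" in (c) cannot be weakened to "flat-modular".

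**Example 4.12.** Order $T=\{u_1,u_2,u_3,w_1,w_2,w_3\}$ by $u_i<w_j$ for $i\ne j$. Let $\nu(Y)$ be the number of elements $u_i$ in the ideal generated by $Y$, and put
$$\omega(Y)=\min\{2,|Y\cap\{w_1,w_2,w_3\}|\},\qquad\tau=\nu+\omega.$$
The flats are the ideals containing none, one or all of the $w_j$. Both $\nu$ and $\omega$ satisfy the modular equality on pairs of such sets, so $\tau$ is flat-modular.

Identify $S$ with $T$ by a perfect matching. Let the supply be $1$ at each $u_i$ and $0$ at each $w_j$. Then $f\ge\omega$, with equality on the ideals. So $\alpha=0$, and the ideals form an admissible decomposition of breadth three.

Let $y\in\mathscr B'$. Then $y(T)=2$. Moreover $y(Y)\le\omega(Y)$ holds for all ideals, and hence for all $Y$; in particular $y(u_i)=0$. Suppose that $(X,Y)$ is tight, where $X$ is the ideal generated by $w_j$. Then $y(Y)=\nu(Y)-2+\omega(Y)$. This forces $\nu(Y)=2$, hence $Y=X$ and $y(w_j)=1$. As $y(T)=2$, this cannot happen for all three $j$. ∎

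We finally apply the results to design-variable selection. Let $A=\binom{A_1}{A_2}$ be an LM-matrix with row set $R=R_1\cup R_2$ and column set $T$. Thus $A_1$ is a matrix over a field $\mathbf K$, and the nonzero entries of $A_2$ are algebraically independent over $\mathbf K$.

Following [12], let $\mathscr D$ be the lattice of pairs $X=(V,J)$, where $V$ is a subspace of $\mathbf K^{R_1}$ and $J\subseteq R_2$. Let $\Gamma(X)$ be the union of the supports of the rows in $J$ and of the vectors $wA_1$, $w\in V$. Put $p(X)=\dim V+|J|$ and $\tau(Y)=|Y|$. This is a network in which $p$ is modular and strictly increasing and $\tau$ is projective.

For the submatrix $A[B]$ with column set $B$, the rank formula for LM-matrices [15, §4.2] reads
$$\operatorname{rank}A[B]=\min_{Y\subseteq B}\{\operatorname{rank}A_1[Y]+\gamma(Y)+|B-Y|\},$$
where $\gamma(Y)$ counts the nonzero rows of $A_2[Y]$. The largest $X$ with $\Gamma(X)\cap Y=\emptyset$ has $p(X)=|R|-\operatorname{rank}A_1[Y]-\gamma(Y)$. Hence
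$$\operatorname{rank}A[B]=|R|+\min_{X\in\mathscr D}\{|\Gamma(X)\cap B|-p(X)\}.$$

Suppose that $A$ has full row rank, so that $\alpha=0$. By Lemma 4.1 and (4), the integral points of $\mathscr B'$ are the vectors $\chi_{T-B}$ with $A[B]$ square and nonsingular. The columns in $T-B$ are the design variables. The corresponding lattice is
$$\mathscr L[B]=\{X\in\mathscr D\mid |\Gamma(X)\cap B|=p(X)\},$$
which describes the combinatorial canonical form of $A[B]$. A distributive sublattice of $\mathscr D$ is finite, because $\mathscr D$ has finite length. Theorem 4.3 thus gives the following strengthening of the common-refinement theorem of [12].

**Corollary 4.13.** *Let $A$ be an LM-matrix of full row rank. A family $\mathscr F\subseteq\mathscr D$ lies in $\mathscr L[B]$ for some nonsingular $A[B]$ iff the sublattice generated by $\mathscr F$ is distributive and contained in $\mathscr K(f)$. Consequently, the maximal lattices $\mathscr L[B]$ are exactly the maximal distributive sublattices of $\mathscr D$ contained in $\mathscr K(f)$.* ∎

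The case $R_1=\emptyset$ concerns a bipartite graph in which $S$ can be matched into $T$. Consider the subgraphs induced by $S\cup B$ that have a perfect matching. Their finest Dulmage–Mendelsohn decompositions are exactly the maximal sublattices contained in $\mathscr K(f)$, where $f(X)=|\Gamma(X)|-|X|$.

## 5. Conclusion

We have characterized the decompositions that one minimal reduction of the demand attains in a Hitchcock-type network. For a projective demand, they are determined by the principal semilattice and the modularity of the dual supply function. Among matroids, this description holds in all networks precisely for the modular ones. Among general polymatroids, flat-modularity is necessary and sufficient for it in breadth two. We have not classified the flat-modular polymatroids for which it holds in every breadth, though Theorem 4.2 applies to them as well.

## Appendix

This appendix proves Theorem 4.7. We use polynomial-time submodular function minimization and the equivalence of separation and optimization [8].

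**Proof of Theorem 4.7(a).** By Theorem 4.3, attainability is the same as admissibility. Write $S_k=M_k^+-M_k$ for $k\ge1$.

*Testing admissibility.* We have $\mathscr L\subseteq\mathscr K(f)$ iff every $M_k$ belongs to $\mathscr K(f)$, and this takes $r$ minimizations. The function $p$ is modular on $\mathscr L$ iff, for each $k$, the increment $p(X\cup S_k)-p(X)$ is the same for all $X\in\mathscr L$ disjoint from $S_k$ with $X\cup S_k\in\mathscr L$. By supermodularity, it suffices to compare the least and the greatest such $X$. The principal structure is computed from its generators in §2.3, so it can be tested too.

*Enlarging a decomposition.* Suppose that $\mathscr L\subsetneq\mathscr L'$ are both admissible. We claim that $\mathscr L$ and one of the sets
$$D(f;\emptyset),\qquad D(f;M_k\cup\{s\})\ \ (s\in S_k),\qquad M_k\cup S_l$$
generate a strictly larger admissible decomposition. If $D(f;\emptyset)\ne X_0$, we may adjoin it as a new least element. Otherwise every member of $\mathscr L'$ contains $X_0$, and there are two cases.

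Suppose first that some $X\in\mathscr L'$ splits a block $S_k$, and take $s\in X\cap S_k$. Since $M_k\cup(X\cap M_k^+)$ belongs to $\mathscr K(f)$, the set $N=D(f;M_k\cup\{s\})$ lies strictly between $M_k$ and $M_k^+$. For $X'\in\mathscr L$, the union $N\cup X'$ is either $N$ or $M_k^+\cup X'$. Hence the lattice generated by $\mathscr L$ and $N$ consists of intersections of members of $\mathscr L\cup\{N\}$, and it lies in $\mathscr K(f)$.

To check modularity, take a base of $\rho$ tight on the complements of the members of $\mathscr L$. Apply Lemma 2.1(b) with $W=S-M_k^+$ and $C=S_k$, taking for $v$ a base of $\rho(\cdot|W)$ on $S_k$ that is tight on $S_k-N$. This makes $S-N$ tight and keeps the other complements tight. So $p$ is modular on the enlarged lattice.

Suppose next that no block is split. Then some $X\in\mathscr L'$ contains $S_l$ and misses $S_k$, where $l$ covers $k$ in $\preceq$. Since $M_k^+\cup S_l\in\mathscr L$, the set
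$$M_k\cup S_l=M_k\cup\bigl(X\cap(M_k^+\cup S_l)\bigr)$$
belongs to $\mathscr L'-\mathscr L$. Together with $\mathscr L$ it generates a sublattice of $\mathscr L'$, which is admissible. The claim follows.

A decomposition is determined by its least member and by the pairs $(s,s')$ such that some member contains $s$ but not $s'$. Thus $O(|S|^2)$ enlargements produce a maximal admissible decomposition $\mathscr L$.

*Finding $y$.* We follow Lemmas 4.11 and 4.9. To find a complement of flats $F\subseteq F'$, choose greedily a maximal $W\supseteq F$ with $\tau(F'|W)=\tau(F'|F)$. Then $W$ is a flat, and flat-modularity gives $W\cap F'=F$. Any complement of $W\subseteq\operatorname{cl}(W\cup F')$ also meets $F'$ in $F$, so it equals $W$ by maximality. Hence $\tau(W\cup F')=\tau(T)$, as required.

The initial base comes from the greedy algorithm. The vectors $v_k$ solve linear systems whose separation problems are submodular minimizations, and they are extended to bases by further minimizations. The resulting $y$ satisfies $\mathscr L(y)=\mathscr L$ by the maximality of $\mathscr L$. ∎

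**Proof of Theorem 4.7(b).** By Lemma 4.1, a forest $K$ serves as a certificate. Using (4), one checks in polynomial time that $\chi_K\in\mathscr B'$ and that $\mathscr L(\chi_K)$ contains the generators of the principal structure. Hence the problem is in NP.

For hardness, take a formula in conjunctive normal form with $n$ variables and $m$ clauses. Construct a graph $H$ with vertices $o$ and $z$, one vertex for each of the $2n$ literals, and three vertices $c,c',c''$ for each clause $c$. Its edge set $T$ consists of

- the edge $oz$, and an edge $o\ell$ for each literal $\ell$;
- an edge $c\ell$ whenever the literal $\ell$ occurs in the clause $c$;
- the edges of the paths $(o,c',c)$ and $(o,c'',c)$ for each clause $c$.

Let $S'$ have one element for each of the $2m$ paths just listed, and one for the path $(u,o,\bar u)$ of each variable $u$. Each element of $S'$ is adjacent to the two edges of its path. Put $S=S'\cup\{s_0\}$, with $s_0$ adjacent to all of $T$.

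For $X\subseteq S'$, the value $f(X)$ is the number of variables and clauses having a path in $X$. For $X\ni s_0$, it is $n+m+|S-X|$. Therefore $\alpha=0$ and $\mathscr K(f)=2^{S'}\cup\{S\}$, which is closed under union. By Lemma 4.1 and (4), this lattice is attainable iff some forest $K$ satisfies
$$\tau(\Gamma(X)|K)=|X|\qquad(X\in\mathscr K(f)).\tag{12}$$

Given a satisfying assignment, let $K$ consist of the edges $o\ell$ for the true literals, together with one edge from each clause to a true literal in it. Contracting $K$ merges the true literals and the vertices $c$ into $o$. Each path then reaches exactly one vertex other than $o$, and different paths reach different vertices. The only remaining vertex is $z$. Hence (12) holds.

Conversely, suppose that (12) holds, and consider the components of the spanning subgraph with edge set $K$. Each of the paths meets exactly two components, and each cycle $(o,c',c,c'')$ meets exactly three. If $c$ and $o$ lay in different components, both paths of the clause would meet only those two, and so would the cycle. Thus $c$ lies in the component of $o$, while $c'$ and $c''$ do not.

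The path in $K$ from $c$ to $o$ must therefore begin with an edge to a literal of $c$. So every clause has a literal in the component of $o$. That component never contains both $u$ and $\bar u$, because the path $(u,o,\bar u)$ meets two components. Making its literals true satisfies the formula. ∎
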